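# Complete Descriptions of the Capacity Installation Polyhedron beyond Three Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that capacity is bought in integer multiples of one base unit on the $m=n(n-1)$ arcs of a complete directed graph, so that given demands can be routed with splittable flows. Bienstock, Chopra, Günlük and Tsai described the convex hull of the feasible capacity vectors for $n=3$. We give a description for every $n$, with size bounds independent of the demands. The hull is the projection of an explicit system with at most $68^m+mn$ inequalities. In the original space, the weights of any one arc, summed over all nontrivial facets, total at most $(24m+6)^{m-1}$.

These bounds are close to optimal. Some demands require a weight of $m^{(1/2-o(1))m}$, and for infinitely many $n$ some demands require extended formulations of size $2^{\Omega(m/\log m)}$. We also extend the three-node theorem to arbitrary existing capacities, and characterize the two-way networks on which weights 0 and 1 suffice for all demands.

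## 1 Problem Definition, Earlier Work and Results

We are given a directed graph $G=(V,A)$ with $n\ge2$ nodes and $m$ arcs, without loops or parallel arcs, and a rational demand $d_{ij}\ge0$ for each ordered pair of distinct nodes. A vector $y\in\mathbb Z_+^A$ is *feasible* if all demands can be routed at once, with splitting allowed, using at most $y_a$ units of flow on each arc $a$. We assume that a feasible vector exists. The *Minimum Cost Capacity Installation* problem (MCCI) is to minimize $cy$ over the feasible vectors, for a given $c\ge0$. As in [7], their convex hull is denoted by $P(C)$.

Bienstock, Chopra, Günlük and Tsai [7, Proposition 3.2] showed that, on the complete graph with three nodes, $P(C)$ is defined by nonnegativity, twelve partition inequalities and one total capacity inequality. All of these have 0–1 weights. Our aim is to find what takes the place of this system on larger graphs.

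Section 2 shows that partition inequalities can already need exponential weights. Section 3 contains the main result, Proposition 3.4, which describes $P(C)$ on every complete graph. It bounds the number and the weights of the facets by $m^{(1+o(1))m}$, and leads to an algorithm for MCCI whose running time is $68^m$ times a polynomial. In Section 4 we show that the exponent of the weight bound is optimal within a factor $2+o(1)$, and give lower bounds for extended formulations and algorithms. Section 5 treats three nodes with existing capacities, and graphs that are not complete.

For $n\ge4$ our description is not a closed-form list of facets. The left-hand sides come from a finite list that does not depend on the demands, and each right-hand side is a minimum over an explicit finite set.

### 1.1 Earlier Work

In the undirected model, the hull was described for three nodes by Magnanti, Mirchandani and Vachani [16], and the four-node case was treated by Agarwal [1]. See [3] for a survey.

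The closest result for general networks is due to Avella, Mattia and Sassano [4]. They show that the hull is defined by the *tight metric inequalities*, that is, by all metrics, each with its best right-hand side. This family is infinite, and the question addressed here is how much of it is needed.

Finiteness follows from general theory. Cook, Gerards, Schrijver and Tardos [8] bound the coefficients of an integer hull in dimension $m$ by $m^{2m}\Delta^m$, where $\Delta$ is the largest absolute subdeterminant of the constraint matrix. For the matrix of extreme metrics this expression is at least $2^{\Omega(n^3)}$, by the construction in Section 2. We show that the true order is $2^{\Theta(n^2\log n)}$. For optimization, the general integer programming algorithm of Reis and Rothvoss [18] takes time $(\log m)^{O(m)}$ times a polynomial.

### 1.2 Facets, Moves and Metrics

We write $y(S)=\sum_{a\in S}y_a$, and $\chi_S$ for the incidence vector of $S$. The set $P(C)$ is a full-dimensional rational polyhedron with recession cone $\mathbb R^A_+$. Each facet therefore has a unique inequality $wy\ge b$ whose *weights* $w_a$ are coprime nonnegative integers. The facet is *trivial* if this inequality is $y_a\ge0$. Let $\kappa(G)$ be the supremum of the facet weights over all demands on $G$.

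When $G$ is complete, we regard $d$ as a vector in $\mathbb R^A$. A *move* is one of the vectors

$$e_a\quad(a\in A),\qquad e_{ik}+e_{kj}-e_{ij}\quad(i,j,k\text{ distinct}).$$

There are $m(n-1)$ moves. Each has coordinate sum 1 and $\ell_1$-norm at most 3. Let $D$ be the cone they generate. A *metric* is a vector $w$ with $wq\ge0$ for every move $q$.

## 2 Partition Inequalities

Let $G$ be complete, with its nodes ordered. If an integer metric $w$ vanishes on all backward arcs, then $wy\ge\lceil wd\rceil$ is a partition inequality in the sense of [7], for the partition into singletons. Claim 2.7 of [7] (July 1995 version) asserts that, for facets, weights $w_{ij}\le j-i$ suffice for $i<j$. The following construction contradicts that assertion, so we do not use it.

**Claim 2.1** *If $n=2k$ and all demands equal 1, some facet of $P(C)$ is given by a partition inequality with a weight of $2^{k-1}$.*

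**Proof:** We construct an integer metric $w$, zero on backward arcs, that is determined up to scale by the equations $wq=0$ it satisfies for moves $q$. Its largest weight $W$ will be on the arc from the first node $f$ to the last node $l$. For two nodes take $w_{fl}=1$.

Given such a metric, add a new first node $f'$ and a new last node $l'$. Set $w_{f'v}=w_{vl'}=W$ for each old node $v$, set $w_{f'l'}=2W$, and give the new backward arcs weight 0. The triangle inequalities hold because $W$ was the largest weight. The equations

$$w_{fl}=w_{ff'}+w_{f'l},\qquad w_{f'v}=w_{f'l}+w_{lv}\quad(v\ne l),$$

together with the zero weights, determine every $w_{f'v}$. Symmetric equations determine every $w_{vl'}$. Finally, $w_{f'l'}=w_{f'f}+w_{fl'}$.

After $k-1$ steps the weights include 1 and $2^{k-1}$, and the moves orthogonal to $w$ span a hyperplane. The vector $d$ is feasible, and so is $d+q$ for every move $q$. Hence $wy\ge wd$ defines a facet. □

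## 3 P(C) for the Complete Graph on n Nodes

Throughout this section $G$ is complete, so $m=n(n-1)$.

### 3.1 Total Capacity

The first claim is the directed form of the observation behind [4].

**Claim 3.1** *The weights of a nontrivial facet form a metric.*

**Proof:** Fix distinct $i,j,k$. The facet is not contained in $\{y_{ij}=0\}$, so it contains a feasible $y$ with $y_{ij}\ge1$. Diverting up to one unit of flow through $k$ shows that $y+e_{ik}+e_{kj}-e_{ij}$ is feasible. Thus $w_{ik}+w_{kj}\ge w_{ij}$. □

Call a feasible vector $z$ *lean* if

$$z(A)\le d(A)+4m,$$

and let $Y_0$ be the set of lean vectors.

**Claim 3.2** *Every feasible vector belongs to $Y_0+D$.*

**Proof:** Let $y$ be feasible. Among the feasible $z$ with $y-z\in D$, choose one that minimizes $z(A)$. We show that $z$ is lean.

Group the flow by destination, with a variable $x^j_a\ge0$ for each node $j$ and each arc $a$ not leaving $j$. With slacks $s_a\ge0$, the routing constraints are

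$$\sum_l x^j_{kl}-\sum_i x^j_{ik}=d_{kj}\quad(k\ne j),\qquad \sum_jx^j_a+s_a=z_a\quad(a\in A).$$

There are $2m$ equations. Take a basic solution with $p$ positive flow variables and $p'$ positive slacks, so that $p+p'\le2m$. Every slack is less than 1, since otherwise $z-e_a$ would contradict the choice of $z$.

Suppose that $x^j_{ik}\ge1$ and $x^j_{kl}\ge1$. Decrease both variables by 1 and, if $i\ne l$, increase $x^j_{il}$ by 1. Make the same changes in $z$. All constraints still hold, and we have subtracted from $z$ either a move or $e_{ik}+e_{ki}$. This again contradicts the choice of $z$.

Hence, for $k\ne j$, either all $x^j$-variables entering $k$ are less than 1, or all those leaving $k$ are less than 1. The inflow $\tau_{jk}=\sum_ix^j_{ik}$ is at most the outflow, because $d_{kj}\ge0$. In either case, $\tau_{jk}$ is at most the number of positive $x^j$-variables on arcs incident with $k$. Each variable is counted at most twice, so $\sum_{k\ne j}\tau_{jk}\le2p$, the sum being over all ordered pairs.

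The flows entering their own destinations total $d(A)$. Therefore

$$z(A)=d(A)+\sum_{k\ne j}\tau_{jk}+s(A)\le d(A)+2p+p'\le d(A)+4m.\qquad\square$$

The next count is related to the bound of Graham, Yao and Yao [13] on the number of faces of the metric cone.

**Claim 3.3** *Every lean vector satisfies $\|z-d\|_1\le12m$. At most $68^m$ integer vectors satisfy this inequality.*

**Proof:** If $P$ is a path from $i$ to $j$, then $\chi_P-e_{ij}$ is a sum of moves. Decomposing a routing into paths therefore shows that $z-d\in D$. By the properties of moves in Section 1.2,

$$\|z-d\|_1\le3\big(z(A)-d(A)\big)\le12m.$$

Let $\theta=12/13$. If $\xi$ has fractional part $f$, then

$$\sum_{k\in\mathbb Z}\theta^{|k-\xi|}=\frac{\theta^f+\theta^{1-f}}{1-\theta}\le\frac{1+\theta}{1-\theta}=25.$$

Thus $\sum_{z\in\mathbb Z^A}\theta^{\|z-d\|_1}\le25^m$. The number of integer vectors within distance $12m$ of $d$ is at most $25^m\theta^{-12m}<(25e)^m<68^m$. □

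### 3.2 Complete Description of P(C)

For a metric $w$, put $b(w)=\min\{wz:z\in Y_0\}$. By Claim 3.2,

$$wy\ge b(w)\tag{1}$$

is valid for $P(C)$ and has the best possible right-hand side. For $n=3$ and $w=\chi_A$, it is the total capacity inequality of [7].

**Proposition 3.4** *For every complete directed graph and all demands:*

*(a) $P(C)$ is the projection onto $y$ of the system*

$$y=\sum_{z\in Y_0}\mu_zz+\sum_{q\text{ a move}}\lambda_qq,\qquad\sum_{z\in Y_0}\mu_z=1,\qquad y,\mu,\lambda\ge0,\tag{2}$$

*which has at most $68^m+mn$ inequalities.*

*(b) For each arc $a$, the sum of $w_a$ over all nontrivial facets is at most $(24m+6)^{m-1}$.*

*In particular, $P(C)$ is defined by $y\ge0$ and the inequalities (1) for the integer metrics with weights at most $(24m+6)^{m-1}$. For any given demands, at most $m(24m+6)^{m-1}$ of these metrics are needed.*

**Proof:** (a) Let $Q=\operatorname{conv}Y_0+D$. Claim 3.2 gives $P(C)\subseteq Q\cap\mathbb R^A_+$. A nontrivial facet inequality holds on $Y_0$, and hence on $Q$ by Claim 3.1. This gives the reverse inclusion. The count follows from Claim 3.3.

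(b) We adapt the volume argument used to count facets of 0–1 polytopes, which goes back to Bárány (see [11]).

Let $wy\ge b$ define a nontrivial facet, and fix a lean $z_0$ with $wz_0=b$. The face $Q\cap\{wy=b\}$ contains the facet, so it has dimension $m-1$. Its affine hull is spanned by the lean vectors in it and the points $z_0+q$, where $q$ is a move with $wq=0$. Choose $m$ affinely independent points among these. They span a simplex $S_w\subseteq Q\cap\{wy=b\}$ whose vertices are integral and within $\ell_1$-distance $r=12m+3$ of $d$.

Form the $(m-1)\times m$ matrix of the edge vectors at one vertex of $S_w$. Its signed maximal minors make up a nonzero integer vector parallel to $w$. Since the weights are coprime, this vector is an integer multiple of $w$. Consequently, the projection of $S_w$ that omits coordinate $a$ has volume at least $w_a/(m-1)!$.

Now consider the facets with $w_a>0$. Each point of $S_w$ is the lowest point of $Q$ on its line parallel to $e_a$. If the projections of two of the simplices shared an open set, their hyperplanes would agree over that set and would be equal. So the projections have disjoint interiors. They all lie in an $\ell_1$-ball of radius $r$ in $\mathbb R^{m-1}$, whose volume is $(2r)^{m-1}/(m-1)!$. Adding the volumes proves (b). □

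**Claim 3.5** *On any directed graph with $n$ nodes, MCCI can be solved in time $68^{n(n-1)}$ times a polynomial in the input size.*

**Proof:** Complete the graph, giving each new arc a cost greater than that of some feasible solution. Let $w$ be the shortest path metric of $c$. Every feasible $y$ satisfies $cy\ge wy\ge b(w)$.

Conversely, take a lean $z$ with $wz=b(w)$. Replace each unit of capacity on an arc $(i,j)$ by one unit on every arc of a shortest path from $i$ to $j$. The result is feasible and costs $b(w)$. To find $z$, enumerate the integer vectors of Claim 3.3 and test their feasibility by linear programming. □

## 4 Lower Bounds and Complexity

### 4.1 Large Weights

Alon and Vũ [2] proved that there are invertible $N\times N$ 0–1 matrices $M$ whose inverses have an entry of absolute value $N^{(1/2-o(1))N}$. We use a standard consequence (see [19]).

Take the column $v=M^{-1}e_i$ containing that entry, and scale it to a coprime integer vector $\alpha=\lambda v$. Then $\lambda=(M\alpha)_i$ is a nonzero integer. The origin and the rows of $M$ other than row $i$ lie on $\alpha x=0$. Complementing the variables with negative coefficients gives:

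**(AV)** *For every $N$ there are a coprime vector $\alpha\in\mathbb Z^N_+$ with $\max_a\alpha_a\ge N^{(1/2-o(1))N}$, and an integer $\beta$, such that $\alpha x=\beta$ has $N$ affinely independent 0–1 solutions.*

To *free* a set of arcs means to project their variables out of $P(C)$. To *close* an arc means to pass to the face on which its variable is 0.

**Claim 4.1** *Let $G$ be any directed graph, and let $R$ be a face of the polyhedron obtained by freeing some arcs. Let $x$ consist of the variables of a set $I$ of remaining arcs. Suppose that on $R$ all other variables are constant, except possibly one, which equals a constant minus $x(I)$. Let $\alpha\in\mathbb Z_+^I$ be coprime. If $R$ lies on one side of $\alpha x=\beta$ and contains $|I|$ affinely independent points of this hyperplane, then $\kappa(G)\ge\max_a\alpha_a$.*

**Proof:** Since weights are nonnegative, the projection is defined by the facet inequalities that vanish on the freed arcs. Substituting for the variables outside $I$ gives a system defining $R$ in $\mathbb R^I$. Its coefficients have the form $w_a$ or $w_a-w_{a'}$, so they are integers of absolute value at most $\kappa(G)$.

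The barycenter of the given points is on the boundary of $R$. Some inequality with a nonzero left-hand side is tight there, and hence at all the given points. That left-hand side is a nonzero integer multiple of $\alpha$. □

We want almost every arc to act as a variable in (AV). The obstacle is that the spare capacity on one such arc can carry the demands of others. The construction below controls this by using all spare capacity on paths of two arcs.

**Proposition 4.2** *For the complete directed graph with $m$ arcs,*

$$m^{(1/2-o(1))m}\le\kappa(G)\le(24m+6)^{m-1}.$$

**Proof:** The upper bound follows from Proposition 3.4. For the lower bound, let $n$ be large and $g=\lceil\sqrt n\rceil$.

*Construction.* Select nodes $s,t,h,h',h_1,\dots,h_g$, and divide the other nodes as evenly as possible into groups $U_1,\dots,U_g$. Define three arc sets:

- $J$ consists of all arcs with both ends outside $\{s,t\}$.
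- $I\subseteq J$ consists of the arcs joining nodes of different groups.
- $T\subseteq J$ consists of the arcs $(k,h_r)$ for $k\in U_r$, the arcs $(h_r,h)$, and $(h,h')$.

Then $|I|=(1-o(1))m$. Take $\alpha\in\mathbb Z_+^I$ and $\beta$ from (AV). For a rational $\eta>0$, set

$$\varepsilon_a=\eta\alpha_a\ \ (a\in I),\qquad\varepsilon_{kh_r}=\eta\beta\ \ (k\in U_r),\qquad\varepsilon_{h_rh}=\eta\beta|U_r|,\qquad\varepsilon_{hh'}=\eta\beta,$$

and set $\varepsilon_a=0$ elsewhere in $J$. Choose $\eta$ so that $\varepsilon(J)<1$. Define $\sigma$ by $2\sigma=\varepsilon(T)+\eta\beta$. Since $\beta\le\alpha(I)$, we have $2\sigma\le\varepsilon(J)<1$.

The demands are $d_a=1-\varepsilon_a$ for $a\in J$, and $d_{st}=\varepsilon(J)-\sigma$. All others are zero, so the total demand is $|J|-\sigma$. Free the arcs $(v,s)$ and $(t,v)$ for $v\notin\{s,t\}$. Call the arcs of $J\cup\{(s,t)\}$ *counted*, and close every arc that is neither free nor counted.

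Every path serving a demand contains a counted arc, so $y(J)+y_{st}\ge|J|$ is valid. Pass to the face on which equality holds.

*A valid inequality.* Consider a feasible vector on this face and a routing with path flows $f_P$. Let $\ell_P$ be the number of counted arcs on $P$, and let $u$ be the total unused capacity on counted arcs. Subtracting the total demand from the counted capacity gives

$$u+\sum_Pf_P(\ell_P-1)=\sigma.$$

A demand path with $\ell_P=1$ that contains $a\in J$ consists of $a$ alone, and carries at most $d_a$. The rest of $y_a$ is unused or is used by paths with $\ell_P\ge2$. Hence

$$\sum_{a\in J:\,y_a\ge1}(y_a-1+\varepsilon_a)\le u+\sum_{P:\,\ell_P\ge2}f_P\ell_P\le2\sigma<1.$$

It follows that $y_a\in\{0,1\}$ on $J$, and that $\sum_{a\in J}\varepsilon_ay_a\le2\sigma$. We may therefore pass to the smaller face $R$ on which $y=1$ on $T$ and $y=0$ on $J\setminus(I\cup T)$. Writing $x$ for the variables of $I$, on $R$ we have

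$$\alpha x\le\beta,\qquad y_{st}=|J|-|T|-x(I).$$

*Tight points.* Let $x\in\{0,1\}^I$ satisfy $\alpha x=\beta$. We show that the corresponding $y$ lies in $R$. For each node $k$ in a group, let $\varphi_k=\sum_{(i,k)\in I}\varepsilon_{ik}x_{ik}$. Then $\sum_k\varphi_k=\eta\beta$.

On each arc $a\in J$ with $y_a=1$, route its own demand directly, leaving spare capacity $\varepsilon_a$. Then send

- $\varepsilon_{ik}x_{ik}$ along $i\to k\to h_r$, for $(i,k)\in I$ and $k\in U_r$;
- $\eta\beta-\varphi_k$ along $k\to h_r\to h$, for $k\in U_r$;
- $\sum_{k\in U_r}\varphi_k$ along $h_r\to h\to h'$, for each $r$.

These paths use exactly the spare capacity of each arc. That capacity totals $2\sigma$, so they carry $\sigma<1$ units in all. The ends of each path are joined by an arc of $J\setminus(I\cup T)$, whose demand is 1 and was not routed directly. Thus no demand is exceeded.

The demand still to be routed totals

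$$(|J|-\sigma)-(y(J)-2\sigma)-\sigma=y_{st}.$$

Send it through $(s,t)$, using the free arcs.

Claim 4.1 and (AV) now give $\kappa(G)\ge|I|^{(1/2-o(1))|I|}=m^{(1/2-o(1))m}$. □

### 4.2 Extended Formulations and Running Time

A simpler construction suffices for the other lower bounds. It extends the knapsack reduction in [7, Claim 1.1]. A *bypass* in a directed graph consists of disjoint arc sets $I$, $F$ and $\{(s,t)\}$ such that:

(i) for each $(u,v)\in I$, the set $F$ contains a path from $u$ to $s$ and a path from $t$ to $v$;

(ii) each $a\in I\cup\{(s,t)\}$ is the only path from its tail to its head in $F\cup I\cup\{a\}$.

**Claim 4.3** *Given a bypass, $\alpha\in\mathbb Z^I_+$ and an integer $0\le\beta\le\alpha(I)$, there are demands for which, after freeing $F$, the polyhedron*

$$R=\operatorname{conv}\Big\{x\in\mathbb Z^I_+:\sum_{a:\,x_a\ge1}\alpha_a\ge\beta\Big\}$$

*is a face on which all variables outside $I$ are constant.*

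**Proof:** Let $L=\alpha(I)+1$. Put demand $\alpha_a/L$ between the ends of each $a\in I$, and demand $(\beta+1)/L$ from $s$ to $t$. Close all arcs outside the bypass. By (ii), $y_{st}\ge1$ is valid. Pass to the face $y_{st}=1$.

The demand of $a\in I$ can travel directly if $y_a\ge1$. Otherwise it must use $(s,t)$ by (ii), and it can do so by (i). Feasibility is thus equivalent to $\beta+1+\sum_{a:\,y_a=0}\alpha_a\le L$. □

The inequality $\alpha x\ge\beta$ is valid for $R$, and all 0–1 solutions of $\alpha x=\beta$ belong to $R$. If $\alpha>0$, their convex hull is exactly the face defined by this inequality.

**Proposition 4.4** *For complete directed graphs with $m$ arcs:*

*(a) For infinitely many $n$ there are demands for which every linear extended formulation of $P(C)$ has $2^{\Omega(m/\log m)}$ inequalities.*

*(b) Under the Exponential Time Hypothesis, MCCI cannot be solved in time $2^{o(m)}$ times a polynomial in the input size.*

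**Proof:** Divide $V\setminus\{s,t\}$ evenly into $X$ and $X'$. Let $F$ consist of the arcs from $X$ to $s$ and from $t$ to $X'$. Every $I\subseteq X\times X'$ then gives a bypass. So we can have $|I|=N$ with $m=O(N)$.

(a) Göös, Jain and Watson [12] construct bounded-degree graphs on $p$ nodes whose stable set polytopes have extension complexity $2^{\Omega(p/\log p)}$. We encode them by the base-four reduction of [17].

Introduce binary slacks, and write $x_u+x_v+s_{uv}=1$ for each edge and $x_v+s_v=1$ for each node. Add these equations with distinct powers of 4 as multipliers. The result is one equation in $N=O(p)$ binary variables, with positive coefficients and the same 0–1 solutions. By Claim 4.3, the stable set polytope arises from $P(C)$ by taking faces and projections. Neither operation increases extension complexity.

(b) Under the hypothesis, Subset Sum with $N$ items cannot be solved in time $2^{o(N)}$ times a polynomial [14]. Given an instance with $\alpha>0$, use the demands of Claim 4.3. Assign costs $\alpha$ on $I$, 0 on $F$, $L$ on $(s,t)$, and $2L$ elsewhere.

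Some solution costs $L+\alpha(I)<2L$. An optimal solution therefore buys nothing outside the bypass and has $y_{st}=1$. Its cost is $L+\beta$ exactly when $\alpha x=\beta$ has a 0–1 solution. □

**Remark:** The preprint [20, Appendix B.5] reports bounds with a linear exponent for bounded-degree graphs. Granting these, the proof of (a) gives $2^{\Omega(m)}$, which matches (2) up to the base of the exponential. None of our statements depends on that preprint.

## 5 Other Networks

### 5.1 Three Nodes with Existing Capacities

Let $G$ be complete on three nodes, and suppose that arc $a$ already has capacity $\bar c_a\ge0$, possibly fractional. A vector $y\in\mathbb Z_+^A$ is now feasible if $\bar c+y$ supports the demands. Number the arcs

$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2)$$

cyclically as $0,\dots,5$. An *interval* is a set of one, two or three consecutive arcs. The twelve intervals of length two or three are the supports of the partition inequalities.

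By [7, Claim 3.1 and its proof], a real capacity vector $u\ge0$ supports the demands exactly when $u(S)\ge d(S)$ for these twelve intervals. Put $\gamma=d-\bar c$. Let $r_S=\lceil\gamma(S)\rceil$ for these intervals, and $r_S=0$ for singletons. The feasible vectors are then the integer points of

$$\mathcal R=\{y:y(S)\ge r_S\text{ for every interval }S\}.$$

**Proposition 5.1** *On three nodes, for all demands and existing capacities, the convex hull of the feasible vectors is*

$$\{y\in\mathcal R:y(A)\ge b\},\qquad\text{where }b=\Big\lceil\min_{y'\in\mathcal R}y'(A)\Big\rceil.$$

The case $\bar c=0$ gives [7, Proposition 3.2]. The proof uses the slicing and circuit method for circular matrices [5, 6, 10]. The additional step is to exclude the one circuit that could produce a weight of 2.

**Proof:** Validity is clear. For integer $\tau$, the slice $\mathcal R\cap\{y(A)=\tau\}$ is integral. Indeed, replacing each interval that wraps around by its complement gives a consecutive-ones matrix.

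It remains to treat $y\in\mathcal R$ with $y(A)=\tau+\mu$, where $\tau\ge b$ is an integer and $0<\mu<1$. Put $\sigma_S=y(S)-r_S\ge0$. We seek $v$ with

$$v(A)=\mu(\tau+1),\qquad\mu r_S\le v(S)\le\mu r_S+\sigma_S\quad\text{for every interval }S.\tag{3}$$

Given such a $v$, the points $v/\mu$ and $(y-v)/(1-\mu)$ lie in the slices $\tau+1$ and $\tau$, and $y$ is a convex combination of them.

View the arcs as the sides of a hexagon. In the partial sums of $v$, (3) is a system of difference constraints on the six corners. If it has no solution, some simple cycle on the corners has negative length. Say the cycle traverses the intervals in $\mathcal F$ forward and those in $\mathcal B$ backward, and has winding number $p$. Then

$$\sum_{\mathcal F}\chi_S-\sum_{\mathcal B}\chi_S=p\chi_A,\qquad\sum_{\mathcal F}(\mu r_S+\sigma_S)-\sum_{\mathcal B}\mu r_S<p\mu(\tau+1).$$

Define the integer $k=\sum_{\mathcal F}r_S-\sum_{\mathcal B}r_S-p\tau$. Since $\sum_{\mathcal F}\sigma_S-\sum_{\mathcal B}\sigma_S=p\mu-k$, we obtain

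$$\sum_{\mathcal F}\sigma_S<\mu(p-k),\qquad\sum_{\mathcal B}\sigma_S<(1-\mu)k.\tag{4}$$

Hence $0<k<p$, and the signed lengths of the steps add up to $6p\ge12$. The cycle has at most six steps. No two steps of length 3 are consecutive, since they would close the cycle. The sum is therefore at most 15, so $p=2$ and $k=1$.

If $\mathcal B$ is empty, adding the constraints of $\mathcal F$ gives $2y'(A)\ge2\tau+1$ on $\mathcal R$. This contradicts $b\le\tau$.

Otherwise the steps must be $3,2,3,2,3,-1$. After rotating the labels, we have

$$r_{012}+r_{34}+r_{501}+r_{23}+r_{450}=2\tau+1,$$

and (4) gives $y_0<1-\mu$. There are two cases.

- If $\gamma_0\le0$, then $r_{12}\ge r_{012}$ and $r_{45}\ge r_{450}$. The intervals $12,34,501,23,45,0$ cover each arc twice. Again $2y'(A)\ge2\tau+1$ on $\mathcal R$, a contradiction.
- If $\gamma_0>0$, then $r_{501}\le r_{50}+r_{01}$. So one of $r_{012}+r_{34}+r_{50}$ and $r_{01}+r_{23}+r_{450}$ is at least $\tau+1$. Each is a lower bound on $y(A)+y_0$, which is less than $\tau+1$, a contradiction.

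Thus (3) has a solution. □

### 5.2 Two-Way Networks

We return to the model without existing capacities. A *two-way network* is obtained from a connected undirected graph by replacing each edge with two opposite arcs. Cycles and connectivity below refer to the undirected graph.

**Proposition 5.2** *A two-way network has $\kappa(G)=1$ if and only if it has no cycle with four or more nodes.*

**Proof:** If there is no such cycle, each block is an edge or a triangle. Each demand enters and leaves a block at prescribed nodes, so $P(C)$ is a product over the blocks. An edge contributes only lower bounds on its two variables, and a triangle is covered by Proposition 5.1.

Conversely, let $v_1,\dots,v_r$ be a cycle with $r\ge4$. Let $x_i$ be the capacity of $(v_i,v_{i+1})$ for $i=1,2,3$, and let $x_4$ be that of $(v_1,v_r)$. Put demand $1/3$ on each of these four pairs. Free $(v_{i+1},v_i)$ for $1\le i<r$, and $(v_i,v_{i+1})$ for $4\le i<r$. Close all other arcs.

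If $x_4=0$, the demand from $v_1$ to $v_r$ forces $x_1,x_2,x_3\ge1$. If $x_4=1$, the variables $x_1,x_2,x_3$ cannot all vanish, since $(v_1,v_r)$ would then carry $4/3$. So

$$x_1+x_2+x_3+2x_4\ge3$$

is valid. It is tight at the feasible, affinely independent points $(1,1,1,0)$, $(1,0,0,1)$, $(0,1,0,1)$ and $(0,0,1,1)$. Claim 4.1 gives $\kappa(G)\ge2$. □

Our last result determines the order of $\log\kappa(G)$ on every sparse 2-connected two-way network.

**Proposition 5.3** *Every directed graph with $m\ge1$ arcs has $\kappa(G)\le(4n^3)^{m-1}$. Every 2-connected two-way network has $\kappa(G)\ge n^{(1/12-o(1))n}$. In particular, $\kappa(G)=2^{\Theta(n\log n)}$ for 2-connected two-way networks with $m=O(n)$.*

**Proof:** For the upper bound, let $wy\ge b$ define a facet. Fix a $w$-shortest path $P_{ij}$ for each positive demand, and let $y^0=\sum d_{ij}\chi_{P_{ij}}$.

Take a feasible $y$ on the facet and a basic path routing for it. This routing uses at most $2n(n-1)$ paths. Transfer the integer part of the flow on each path $P$, together with the same amount of capacity, to the corresponding $P_{ij}$. Then lower each capacity to the ceiling of its load. The resulting feasible vector $y'$ satisfies $\|y'-y^0\|_\infty\le2n^2$.

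No step increases $wy$, and $wy'\ge b$, so every step preserves $wy$. Hence $y-y'$ is a combination of vectors $\chi_P-\chi_{P_{ij}}$ and $e_a$ that are orthogonal to $w$. These vectors, with the differences of the various $y'$, span $w^\perp$. So $w^\perp$ has a basis of integer vectors with entries at most $4n^2$ in absolute value. Cramer's rule and Hadamard's inequality give

$$w_a\le(4n^2\sqrt m)^{m-1}\le(4n^3)^{m-1}.$$

For the lower bound, let $n\ge4$ and take a minimally 2-connected spanning subgraph $H$. It has at least $(n+4)/3$ nodes of degree two [9]. Fix an edge $st$ of $H$. By [15], the nodes can be ordered with $s$ first and $t$ last, so that every other node has an earlier and a later neighbor in $H$.

The degree-two nodes other than $s,t$ induce disjoint paths in $H$. They therefore contain a set $X$, stable in $H$, with $|X|\ge(n-2)/6$. Let $F$ consist of all backward arcs of $H$. Let $I$ consist of the arcs $(v,v^+)$ for $v\in X$, where $v^+$ is the later neighbor of $v$.

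We check that this is a bypass. Condition (i) follows from the ordering. The only arc of $F\cup I$ entering $v\in X$ comes from $v^+$, so a simple path can use $(v,v^+)$ only as its first arc. Any other path in $F\cup I$ starting at $v$ moves only backward and cannot reach $v^+$. No arc of $F\cup I$ leaves $s$. This proves (ii).

The bound now follows from Claim 4.3, Claim 4.1 and (AV), with $N=|X|$. □

**Remark:** For complete graphs, Proposition 4.2 places $\log\kappa(G)/(m\log m)$ between $1/2-o(1)$ and $1+o(1)$. We have not determined the constant.
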